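# From Products to Sums: The Sample Complexity of Noisy Residual Networks and Neural SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds for deep networks contain a product of layer norms. For a residual network whose blocks have total norm $A$, this product is exponential in $A$. Noise between the layers is known to remove the product, but the resulting bounds count the weights and therefore diverge with depth and width. We show that noise removes both dependencies. Suppose that block $l$ has norm at most $A_l$, reads a normalized state, and is followed by Gaussian noise of scale $\sigma_l$. Then, up to a logarithm, the capacity of the network is at most $\sum_l A_l^2/\sigma_l^2$, for every depth, width, dimension and bounded loss. The logarithm disappears for smooth activations. The bound extends to unnormalized ReLU networks, given the size of their training activations, and to neural SDEs whose weights are only measurable in time. For total norm $A$ and total noise variance $\sigma^2$, we prove that the sample complexity is $A^2/(\sigma^2\varepsilon^2)$ up to logarithmic factors, whereas it is exponential in $A$ without noise. The upper bounds follow from a general composition theorem, proved by comparing a noisy network with a channel that reveals a few random sketches of its layers.

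## 1 Introduction

Residual networks [13] are the standard architecture for very deep models. Each layer adds a learned correction to the current state, so the network can be read as an Euler scheme for a differential equation [7]. In many models the layers are also noisy. Noise is injected for regularization and robustness [17, 24], and it is built into deep latent Gaussian models and their continuous-depth limits, neural stochastic differential equations (SDEs) [23].

A layer of such a model, $z_l=z_{l-1}+f_l(z_{l-1})+\sigma_l\xi_l$, performs two operations:

- *A learned update.* The block $f_l$ is a shallow network of any width. Its weights may be unrelated to those of the neighboring blocks.
- *A random perturbation.* Fresh Gaussian noise is added to the state. With $L$ blocks of norm $A/L$ and $\sigma_l=\sigma/\sqrt L$, the network is an Euler–Maruyama scheme.

Two kinds of worst-case guarantee are available for these models. Norm-based bounds [4, 9, 12, 14, 18] make no use of the noise. They can be independent of depth, but they pay a product of layer norms, which becomes a Grönwall factor $e^{\Theta(A)}$. Fathollah Pour and Ashtiani [10] asked for a general way to control the capacity of compositions without Lipschitz constants, and showed that noise provides one. Their bound adds up the covering entropies of all layers. It is therefore proportional to the number of weights, and says nothing about very wide or infinitely deep networks.

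This leaves the following question, which to our knowledge has been open. *Does noise make the sample complexity polynomial in the norms and independent of the size of the network, and if so, with which polynomial?* We answer it, up to logarithmic factors, with three results.

- The generalization gap of a noisy residual network on $n$ examples is $O\big((1+\sqrt{\mathcal E}\log n)/\sqrt n\big)$, where $\mathcal E=\sum_lA_l^2/\sigma_l^2$. The constants are absolute. We also prove a fast-rate version and a version for neural SDEs.
- For arbitrary classes of blocks, which need not be continuous, the entropy integrals of the layers, divided by their noise scales, add in squares.
- For ReLU networks in the Euler–Maruyama scaling, the minimax excess risk is $A/(\sigma\sqrt n)$ up to logarithmic factors. Without noise, exponentially many examples in $A$ are needed, even though all states stay in the unit ball.

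Section 2 discusses earlier work and Section 3 defines the model. We state the results in Section 4 and prove them in Section 5. Section 6 lists what remains open, and the appendix proves two preliminary lemmas.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\Pi_r$ for the projection onto the centered ball of radius $r$, and $\mathrm{KL}$ for relative entropy. A *channel* $\mathsf K$ assigns a probability measure $\mathsf K(\theta)$ to each parameter $\theta$. For a distribution $P$ on finitely many parameters, $P\mathsf K=\sum_\theta P(\theta)\mathsf K(\theta)$. The covering number $N(\mathcal F,L^p(\nu),u)$ is the least number of balls of radius $u$, centered in $\mathcal F$, that cover $\mathcal F$. All spaces are standard Borel and all maps are measurable.

## 2 Related Works

### 2.1 Norm-based bounds for deep and residual networks

Bartlett, Foster and Telgarsky [4] and Golowich, Rakhlin and Shamir [12] bound the capacity of deterministic networks by a product of norms, and show that such a product is unavoidable. For residual networks, E, Ma and Wang [9] give a bound in terms of a weighted path norm of the whole network. Marion [18] treats weights that are Lipschitz in depth. His bound has rate $n^{-1/4}$, is polynomial in the width, and is exponential in the weight norm. Huang, Sun and Wu [14] obtain the rate $n^{-1/2}$ in both discrete and continuous depth by layerwise contraction. Other bounds replace the product by stability properties measured on the training data [1, 25]. Our main bound requires no such property.

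### 2.2 Composition with noise

Maurer's chain rule [19] controls a composition through the Lipschitz constants of the outer class. The closest work to ours is that of Fathollah Pour and Ashtiani [10], who replace Lipschitz continuity by noise and compose covers in total variation. They apply this to networks with bounded activations, and later to recurrent networks [11]. They also name the connection with information-theoretic methods as a direction for future work [10].

There is one simple case in which sums of squared norms already appear. Noise added to the output of a *linear* map with bounded input can be rewritten as noise on its weights [15], and PAC-Bayes bounds then apply directly. This does not cover a residual block, whose hidden units receive no noise.

### 2.3 PAC-Bayes bounds and comparison of channels

Our basic inequality has the form of a PAC-Bayes bound [6, 20]. Its proof treats one example at a time, as in the refinement [5] of mutual information bounds [26]. The less-noisy order on channels is due to Körner and Marton [16]. The idea of comparing a weak channel with an erasure channel, and the tensorization of that comparison, come from Samorodnitsky [22] and Polyanskiy and Wu [21]. Our sketches combine Maurey's sampling of neurons [3] with chaining [2, 8]. The new step is to use the less-noisy order inside a PAC-Bayes argument, so that the posterior does not have to simulate the predictor.

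## 3 Noisy residual networks

### 3.1 Noisy compositions

Given an input $x$, the initial state $z_0$ is a fixed function of $x$. Writing $s_l=(x,z_l)$, the later states in $\mathbb R^d$ are

$$z_l=g_l(s_{l-1})+f_{\theta,l}(s_{l-1})+\sigma_l\xi_l,\qquad l=1,\dots,L.\tag{1}$$

Here $\sigma_l>0$, and the $\xi_l$ are independent standard Gaussian vectors. The maps $g_l$ are fixed and arbitrary. The *blocks* $f_{\theta,l}$ depend on a learned parameter $\theta\in\Theta$. We denote the law of the trajectory $(z_0,\dots,z_L)$ by $\mathsf K_x(\theta)$.

**Example 3.1 (ReLU residual networks).** Take $z_0=x$, $g_l(x,z)=z$, and blocks of the form

$$f(z)=\sum_jw_j\,(\langle v_j,z\rangle+b_j)_+,\qquad \|f\|_{\rm P}:=\sum_j|w_j|\sqrt{|v_j|^2+b_j^2},\tag{2}$$

with $w_j,v_j\in\mathbb R^d$. The *path norm* $\|f\|_{\rm P}$ is at most the product of the Frobenius norms of the two weight matrices of the block, with the biases included in the inner matrix.

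The $g_l$ may also be the layers of a pretrained network or the steps of a stochastic sampler. The blocks are then the corrections learned during fine-tuning.

### 3.2 The learning problem

An example is a pair $\zeta=(x,y)$. The loss $\ell(\zeta,z_0,\dots,z_L)\in[0,1]$ may depend on the whole trajectory and need not be continuous. Let $\ell_\theta(\zeta)$ be its mean under $\mathsf K_x(\theta)$. For independent examples $\zeta_1,\dots,\zeta_n$, the empirical and population risks are

$$\widehat R(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(\zeta_i),\qquad R(\theta)=\mathbb E\,\widehat R(\theta).$$

The examples are identically distributed unless we say otherwise. The noise is present in both risks. In classification, the majority vote over the noise is a deterministic classifier whose error is at most twice that of the noisy network.

## 4 Main results: Sample complexity of noisy networks

### 4.1 Assumptions and preliminary results

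The following assumptions describe the networks in Theorem 4.5.

- **(A1)** The activation $\psi$ is $1$-Lipschitz and $\psi(0)=0$.
- **(A2)** Each layer has a fixed normalization map $\phi_l$ with values in the unit ball of a Euclidean space.
- **(A3)** For fixed budgets $A_l>0$, each block is a finite sum
$$f_{\theta,l}(s)=\sum_jw_j\,\psi(\langle v_j,\phi_l(s)\rangle),\qquad |v_j|\le1,\quad\sum_j|w_j|\le A_l,$$
or a uniform limit of such sums.

The total signal-to-noise ratio is

$$\mathcal E=\sum_{l=1}^L\frac{A_l^2}{\sigma_l^2}.$$

**Remark 4.1.** Layer normalization and clipping satisfy (A2) after rescaling, and biases are included by giving $\phi_l$ a constant coordinate. For ReLU, the condition $|v_j|\le1$ is no restriction. In the Euler–Maruyama scaling $A_l=A/L$ and $\sigma_l=\sigma/\sqrt L$, we have $\mathcal E=A^2/\sigma^2$ at every depth.

We use two elementary lemmas, which are proved in the appendix.

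**Lemma 4.1 (Change of blocks).** *For any two systems of blocks, indexed by $\theta$ and $\theta'$,*

$$\mathrm{KL}\big(\mathsf K_x(\theta)\,\|\,\mathsf K_x(\theta')\big)=\sum_l\frac{\mathbb E_\theta|f_{\theta,l}(s_{l-1})-f_{\theta',l}(s_{l-1})|^2}{2\sigma_l^2},$$

*and $|\ell_\theta(\zeta)-\ell_{\theta'}(\zeta)|^2$ is at most half of this quantity.*

**Lemma 4.2 (Means and relative entropy).**

*(i) Let $P,Q$ be distributions on a finite set, and let $\mathsf G(\theta)=\mathcal N(a_\theta,I)$ with $|a_\theta|\le b\le1/2$. Then*
$$\mathrm{KL}(P\mathsf G\,\|\,Q\mathsf G)\le|\mathbb E_Pa_\theta-\mathbb E_Qa_\theta|^2+84b^4.$$

*(ii) Suppose that, for every unit vector $e$, the function $\langle e,F\rangle^2$ has mean at most $V$ under both probability measures $\mu$ and $\mu'$. Then*
$$\Big|\int F\,d\mu-\int F\,d\mu'\Big|^2\le4V\,\mathrm{KL}(\mu\|\mu').$$

### 4.2 Sample complexity of noisy networks: Upper bounds

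We first treat the general model (1). The complexity of a layer is measured through random descriptions from which its block can be estimated without bias.

**Definition 4.1 (Sketch).** A *sketch* of layer $l$ with variance $V_l$ consists of probability measures $\mu_{\theta,l}$ $(\theta\in\Theta)$ and $\pi_l$ on a space of *marks* $\omega$, together with a *decoder* $F_l(s,\omega)\in\mathbb R^d$. We require that, for all $\theta$, all $s$ and all unit vectors $e$,

$$\int F_l(s,\omega)\,\mu_{\theta,l}(d\omega)=f_{\theta,l}(s),\qquad\int\langle e,F_l(s,\omega)\rangle^2\,\mu_{\theta,l}(d\omega)\le V_l.$$

Given sketches of all layers, the *cost* of $\theta$ is

$$C(\theta)=4\sum_{l=1}^L\frac{V_l}{\sigma_l^2}\,\mathrm{KL}(\mu_{\theta,l}\,\|\,\pi_l).$$

The next lemma says that a few random marks carry as much information about $\theta$ as a run of the network on any input.

**Lemma 4.3 (Comparison with a sketch channel).** *Let $\Theta$ be finite, let every layer have a sketch, and let $\eta>0$. There are a channel $\mathsf S$ and a probability measure $\mathsf S_0$, neither depending on $x$, such that $\mathrm{KL}(\mathsf S(\theta)\|\mathsf S_0)=C(\theta)$ for all $\theta$, and*

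$$\mathrm{KL}(P\mathsf K_x\,\|\,Q\mathsf K_x)\le\mathrm{KL}(P\mathsf S\,\|\,Q\mathsf S)+\eta$$

*for every input $x$ and all distributions $P\ll Q$ on $\Theta$.*

**Theorem 4.4 (Generalization from sketches).** *Let $\Theta$ be countable and let every layer have a sketch, with $C(\theta)<\infty$ for all $\theta$. Let the examples be independent, but not necessarily identically distributed. Then for every $\lambda>0$,*

$$\mathbb E\exp\Big(\sup_{\theta\in\Theta}\big[n(1-e^{-\lambda})R(\theta)-n\lambda\widehat R(\theta)-C(\theta)\big]\Big)\le1.$$

Sketching a block by one randomly chosen, perturbed neuron gives our main upper bound.

**Theorem 4.5 (Noisy residual networks).** *Assume (A1)–(A3) and put $\Gamma=\sqrt2\,(2+\log_2n)$. If $\psi$ has a $\beta$-Lipschitz derivative for some $\beta>0$, one may instead take $\Gamma=\sqrt2+3\beta/2$. For $\delta\in(0,1)$, let*

$$\mathcal C=8\Gamma^2\mathcal E+\sqrt{\mathcal E}+\ln(1/\delta).$$

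*Each of the following inequalities holds with probability at least $1-\delta$, simultaneously for all networks satisfying (A3):*

$$R(\theta)\le\widehat R(\theta)+\sqrt{\frac{2\,\mathcal C}{n}},\qquad\qquad R(\theta)\le1.6\Big(\widehat R(\theta)+\frac{\mathcal C}{n}\Big).\tag{3}$$

Without normalization, it suffices to control the states on the training set.

**Corollary 4.6 (Unnormalized ReLU networks).** *Consider Example 3.1 with $\|f_{\theta,l}\|_{\rm P}\le A_l$, and fix $r>0$. Let $\widehat p_r(\theta)$ be the probability that $\max_l|z_l|>r$, averaged over the training inputs. Then (3) holds with $\mathcal E=(1+r^2)\sum_lA_l^2/\sigma_l^2$ and with $\widehat R+\widehat p_r$ in place of $\widehat R$.*

**Corollary 4.7 (Neural SDEs).** *Assume (A1). Let $\phi$ be a Lipschitz map into the unit ball, and let $A\in L^2([0,1])$ be positive. Consider all SDEs*

$$dZ_t=\sum_jw_j(t)\,\psi(\langle v_j(t),\phi(Z_t)\rangle)\,dt+\sigma\,dB_t,\qquad Z_0=x,$$

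*of any finite width, with measurable weights satisfying $|v_j(t)|\le1$ and $\sum_j|w_j(t)|\le A(t)$. Let the loss be $\ell(\zeta,Z_1)\in[0,1]$, where $\ell(\zeta,\cdot)$ is continuous almost everywhere. Then (3) holds with $\mathcal E=\sigma^{-2}\int_0^1A(t)^2\,dt$.*

Theorem 4.4 also gives a composition rule for general classes of blocks.

**Theorem 4.8 (Composition of arbitrary classes).** *In (1), let $f_{\theta,l}$ range over the convex hull of a countable class $\mathcal F_l$ of maps with $\sup_s|f(s)|\le A_l$. Put $\mathcal E=\sum_lA_l^2/\sigma_l^2$, $p=\mathcal E+2\ln n+4$, and*

$$J_l=\sup_\nu\int_0^{A_l}\sqrt{\ln\big(2N(\mathcal F_l,L^p(\nu),u)\big)}\,du,$$

*where $\nu$ ranges over probability measures. Then*

$$\mathbb E\sup_\theta\big(R(\theta)-\widehat R(\theta)\big)\le150\,\Big(\frac1n\sum_{l=1}^L\frac{J_l^2}{\sigma_l^2}\Big)^{1/2}.$$

**Remark 4.2.** Suppose that each class is of VC type, meaning that $N(\mathcal F_l,L^2(\nu),u)\le(3A_l/u)^v$ for all $\nu$ and all $u\le A_l$, with $v\ge1$. The inequality $\|f-f'\|_p^p\le(2A_l)^{p-2}\|f-f'\|_2^2$ gives $J_l^2=O(vpA_l^2)$. The gap is then $O(\sqrt{vp\,\mathcal E/n})$. Thus the number of layers in a parameter count is replaced by $p\,\mathcal E$, even for discontinuous blocks such as threshold units.

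**Remark 4.3.** These bounds cannot be obtained by covering the laws of the trajectories. Take $d=1$, $\sigma_l=L^{-1/2}$ and constant blocks $f_l=\pm1/L$, so that $\mathcal E=1$. There are at least $e^{L/8}$ sign patterns that pairwise differ in at least $L/4$ places. Their trajectory laws are at total variation distance at least $1/3$ from each other. The entropy of such covers therefore grows linearly in $L$.

### 4.3 Sample complexity of noisy networks: Lower bounds

Consider the ReLU networks

$$z_0=x,\qquad z_l=z_{l-1}+f_l(\Pi_1z_{l-1})+\frac{\sigma}{\sqrt L}\,\xi_l,\qquad\|f_l\|_{\rm P}\le\frac AL.\tag{4}$$

Such a network predicts a label in $\{\pm1\}$ by the sign of the last coordinate $o$ of $z_L$, and $R(\theta)$ is its error probability. The minimax excess risk is

$$\mathfrak M_n=\inf_{\widehat h}\sup_D\Big(\mathbb E\,\mathrm{err}_D(\widehat h)-\inf_\theta R(\theta)\Big).$$

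Here $\widehat h$ ranges over all learning rules that use $n$ examples, including randomized and improper ones. The distribution $D$ ranges over all laws of $(x,y)$ with $|x|\le1$.

**Theorem 4.9 (Minimax rate).** *There are absolute constants $c,C>0$ with the following properties.*

*(i) Let $0<\sigma<1\le A\le L$, $k=\lceil2\log_2(A/\sigma)\rceil$ and $d=2k+2$. If $A\ge Ck$ and $\sigma\le c/k^2$, then*

$$c\,\min\Big\{1,\frac{A}{k^{7/2}\sigma\sqrt n}\Big\}\le\mathfrak M_n\le C\,\frac{A\ln(2n)}{\sigma\sqrt n}.$$

*(ii) Let $\sigma=0$ and $C\le A\le L$. Let the network predict $+1$ with probability $\frac12+7o$, clipped to $[0,1]$, so that the loss is Lipschitz. Then, in some dimension $d\le A$,*

$$\mathfrak M_n\ge c\,\min\{1,\,2^{cA}/\sqrt n\}.$$

*Both lower bounds remain true if the projection is removed from (4).*

**Remark 4.4.** Part (i) shows that excess risk $\varepsilon$ requires $A^2/(\sigma^2\varepsilon^2)$ examples, and that this many suffice, up to logarithmic factors. It covers large $A$, where the Grönwall factor matters, and it needs only logarithmic dimension. Part (ii) is an analogue, for residual networks with bounded states, of the lower bounds in [4, 12].

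**Remark 4.5 (Comparison with prior work).** By part (ii), no bound for deterministic networks that controls the blocks only through their norms can be polynomial in $A$. Theorem 4.5 is polynomial in $A$, and unlike the bound in [18] it needs no regularity of the weights in depth. Compared with [10], it removes the number of weights and allows unbounded activations such as ReLU. The bounds in [10] depend only logarithmically on $1/\sigma$ and need no norm constraint, so they remain better for a fixed finite network with very small noise. Part (i) shows that a size-independent bound cannot have this logarithmic dependence.

## 5 Proofs

### 5.1 Proofs of the results in Section 4.2

**Proof of Lemma 4.3.** Put $\kappa_l=4V_l/\sigma_l^2$ and fix an integer $m\ge\max_l\kappa_l$.

**Step 1.** We split each layer into $m$ weak observations. Given $\theta$ and $x$, define recursively

$$Y_{l,i}=\frac{f_{\theta,l}(s_{l-1})}{\sigma_l\sqrt m}+\xi_{l,i}\quad(1\le i\le m),\qquad z_l=g_l(s_{l-1})+\frac{\sigma_l}{\sqrt m}\sum_{i=1}^mY_{l,i},$$

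with independent standard Gaussian vectors $\xi_{l,i}$. The resulting trajectory has law $\mathsf K_x(\theta)$. Moreover, $z_l$ is a function of $x$ and the observations up to layer $l$, and this function does not depend on $\theta$.

Given $\theta$, draw variables $\Omega_{l,i}$ independently of each other and of the observations. With probability $\kappa_l/m$, the variable $\Omega_{l,i}$ is a mark drawn from $\mu_{\theta,l}$. Otherwise it is a blank symbol. Let $\mathsf S(\theta)$ be the joint law of these variables, and let $\mathsf S_0$ be the same law with $\pi_l$ in place of $\mu_{\theta,l}$. Then

$$\mathrm{KL}(\mathsf S(\theta)\|\mathsf S_0)=\sum_l\kappa_l\,\mathrm{KL}(\mu_{\theta,l}\|\pi_l)=C(\theta).$$

**Step 2.** We exchange observations for marks one at a time. List the pairs $(l,i)$ in lexicographic order as $t=1,\dots,Lm$. Let $D_t$ be the relative entropy between the laws of

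$$(Y_1,\dots,Y_t,\Omega_{t+1},\dots,\Omega_{Lm})$$

under $\theta\sim P$ and under $\theta\sim Q$. Each $D_t$ is at most $\mathrm{KL}(P\|Q)<\infty$. We have $D_0=\mathrm{KL}(P\mathsf S\|Q\mathsf S)$, and data processing gives $\mathrm{KL}(P\mathsf K_x\|Q\mathsf K_x)\le D_{Lm}$.

Fix $t=(l,i)$. The tuples defining $D_t$ and $D_{t-1}$ share the part $U=(Y_{<t},\Omega_{>t})$, which determines $s=s_{l-1}$. Let $P'$ and $Q'$ be the two posterior distributions of $\theta$ given $U$. Given $\theta$ and $U$, the variable $Y_t$ has law

$$\mathsf G(\theta)=\mathcal N\big(f_{\theta,l}(s)/(\sigma_l\sqrt m),\,I\big),$$

and the law of $\Omega_t$ does not depend on $U$. Write $\mu_{P'}=\sum_\theta P'(\theta)\mu_{\theta,l}$, and define $\mu_{Q'}$ likewise. The chain rule gives

$$D_t-D_{t-1}=\mathbb E_P\Big[\mathrm{KL}(P'\mathsf G\|Q'\mathsf G)-\frac{\kappa_l}{m}\,\mathrm{KL}(\mu_{P'}\|\mu_{Q'})\Big].$$

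**Step 3.** We bound each increment. Definition 4.1 implies $|f_{\theta,l}(s)|^2\le V_l$. Hence Lemma 4.2(i) applies with $b^2=\kappa_l/(4m)\le1/4$. Next, the decoder $F_l(s,\cdot)$ has mean $\mathbb E_{P'}f_{\theta,l}(s)$ under $\mu_{P'}$ and mean $\mathbb E_{Q'}f_{\theta,l}(s)$ under $\mu_{Q'}$. Its directional second moments are at most $V_l$ under both. Applying the two parts of Lemma 4.2 in turn gives

$$\begin{aligned}\mathrm{KL}(P'\mathsf G\|Q'\mathsf G)&\le\frac{|\mathbb E_{P'}f_{\theta,l}(s)-\mathbb E_{Q'}f_{\theta,l}(s)|^2}{m\sigma_l^2}+\frac{6\kappa_l^2}{m^2}\\&\le\frac{\kappa_l}{m}\,\mathrm{KL}(\mu_{P'}\|\mu_{Q'})+\frac{6\kappa_l^2}{m^2}.\end{aligned}$$

Summing over $t$ yields $D_{Lm}\le D_0+6\sum_l\kappa_l^2/m$. The last term is at most $\eta$ for large $m$, uniformly in $x$, $P$ and $Q$. ∎

**Proof of Theorem 4.4.** By monotone convergence we may assume that $\Theta$ is finite. Let $D=\bigotimes_iD_i$ be the law of the sample $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$. Let $G(\boldsymbol\zeta)$ be the maximum in the statement, and let $\widehat\theta(\boldsymbol\zeta)$ be the first parameter attaining it. Define the tilted law $d\widetilde D=e^G\,dD/\mathbb E_De^G$. Then

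$$\ln\mathbb E_De^G=\mathbb E_{\widetilde D}G-\mathrm{KL}(\widetilde D\|D).\tag{5}$$

Fix $\eta>0$ and take $\mathsf S$ from Lemma 4.3. For the rest of the proof, $\boldsymbol\zeta\sim\widetilde D$ and, given the sample, $\Omega\sim\mathsf S(\widehat\theta)$. Let $Q$ be the law of $\widehat\theta$, and let $\widetilde D_i$ be the law of $\zeta_i$. Let $P_{i,\zeta}$ be the law of $\widehat\theta$ given $\zeta_i=\zeta$. Note that $P_{i,\zeta}\ll Q$ almost surely.

**Step 1.** We bound the information that $\Omega$ carries about the individual examples. Relative entropy with respect to a product measure is superadditive. Applying this conditionally on $\Omega$ gives

$$\begin{aligned}\sum_i\mathrm{KL}\big(\mathrm{Law}(\zeta_i,\Omega)\,\|\,D_i\otimes Q\mathsf S\big)&\le\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\zeta,\Omega)\,\|\,D\otimes Q\mathsf S\big)\\&\le\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\zeta,\Omega)\,\|\,D\otimes\mathsf S_0\big)\\&=\mathrm{KL}(\widetilde D\|D)+\mathbb E\,C(\widehat\theta).\end{aligned}\tag{6}$$

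The second inequality holds because $Q\mathsf S$ is the law of $\Omega$.

**Step 2.** We pass from marks to trajectories. Define two joint laws of an example and a trajectory:

$$\alpha_i=\widetilde D_i(d\zeta)\,(P_{i,\zeta}\mathsf K_x)(dz),\qquad\alpha_i'=D_i(d\zeta)\,(Q\mathsf K_x)(dz).$$

By the chain rule and Lemma 4.3,

$$\begin{aligned}\mathrm{KL}(\alpha_i\|\alpha_i')&\le\mathrm{KL}(\widetilde D_i\|D_i)+\int\mathrm{KL}(P_{i,\zeta}\mathsf S\,\|\,Q\mathsf S)\,\widetilde D_i(d\zeta)+\eta\\&=\mathrm{KL}\big(\mathrm{Law}(\zeta_i,\Omega)\,\|\,D_i\otimes Q\mathsf S\big)+\eta.\end{aligned}\tag{7}$$

**Step 3.** We test these laws against the loss. Since $\ell\in[0,1]$, convexity gives $e^{-\lambda\ell}\le1-(1-e^{-\lambda})\ell$. The Donsker–Varadhan inequality therefore implies

$$\mathrm{KL}(\alpha_i\|\alpha_i')\ge-\lambda\,\mathbb E_{\alpha_i}\ell-\ln\mathbb E_{\alpha_i'}e^{-\lambda\ell}\ge(1-e^{-\lambda})\,\mathbb E_{\alpha_i'}\ell-\lambda\,\mathbb E_{\alpha_i}\ell.$$

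Now $\sum_i\mathbb E_{\alpha_i}\ell=n\,\mathbb E\widehat R(\widehat\theta)$ and $\sum_i\mathbb E_{\alpha_i'}\ell=n\,\mathbb ER(\widehat\theta)$. Summing over $i$ and using (6) and (7), we obtain $\mathbb E_{\widetilde D}G\le\mathrm{KL}(\widetilde D\|D)+n\eta$. By (5), $\ln\mathbb E_De^G\le n\eta$, and $\eta$ was arbitrary. ∎

**Proof of Theorem 4.5.** A countable family of finite-width networks is dense for uniform convergence of the blocks. By Lemma 4.1, it suffices to treat this family. We may assume $|\phi_l(s)|=1$, by appending the coordinate $\sqrt{1-|\phi_l(s)|^2}$ to $\phi_l(s)$ and a zero to each $v_j$.

**Step 1.** We decompose the activation into scales. Let $K=\lceil\log_2n\rceil$ and $\rho_k=2^{-k}$, and let $\gamma$ be a standard Gaussian variable. Put

$$\psi_k(t)=\mathbb E\psi(t+\rho_k\gamma),\qquad h_0=\psi,\qquad h_k(t)=\psi(t)-\mathbb E\psi(t+\sqrt3\,\rho_k\gamma)\quad(k\ge1).$$

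For $k\ge1$ we have $\mathbb Eh_k(t+\rho_k\gamma)=\psi_k(t)-\psi_{k-1}(t)$. Hence

$$\sum_{k=0}^K\mathbb Eh_k(t+\rho_k\gamma)=\psi_K(t).\tag{8}$$

For $|t|\le1$, we claim that $\mathbb Eh_k(t+\rho_k\gamma)^2\le c_k^2$ with $c_k=\sqrt2\,\rho_k$. For $k=0$ this follows from $|\psi(u)|\le|u|$. For $k\ge1$ it follows from $|h_k|\le\sqrt{6/\pi}\,\rho_k$. If $\psi'$ is $\beta$-Lipschitz, Taylor's formula allows $c_k=\frac32\beta\rho_k^2$ for $k\ge1$. In both cases,

$$\sum_{k=0}^Kc_k/\rho_k\le\Gamma.$$

**Step 2.** We sketch the network $\widetilde\theta$ obtained from $\theta$ by replacing $\psi$ with $\psi_K$. Put $Z=\sum_{k\le K}c_k\rho_k$ and $q_k=c_k\rho_k/Z$. A mark for layer $l$ is generated as follows.

1. Draw a scale $k$ with probability $q_k$.
2. Independently, set $(u,v)=(w_j/|w_j|,\,v_j)$ with probability $|w_j|/A_l$, and $(u,v)=(0,0)$ with the remaining probability.
3. Output $(k,\tilde u,\tilde v)=(k,\,u+\xi,\,v+\rho_k\xi')$, where $\xi,\xi'$ are independent standard Gaussian vectors.

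The reference measure $\pi_l$ is the law of this mark when $(u,v)=(0,0)$. The decoder is

$$F_l\big(s,(k,\tilde u,\tilde v)\big)=\frac{A_l}{q_k}\,h_k(\langle\tilde v,\phi_l(s)\rangle)\,\tilde u.$$

Given $(k,u,v)$, the vectors $\tilde u$ and $\tilde v$ are independent, and $\langle\tilde v,\phi_l(s)\rangle$ has law $\mathcal N(\langle v,\phi_l(s)\rangle,\rho_k^2)$. By (8), the decoder has mean $\sum_jw_j\psi_K(\langle v_j,\phi_l(s)\rangle)$, as required.

For a unit vector $e$, the conditional second moment of $\langle e,\tilde u\rangle$ is at most $2$. Therefore

$$\mathbb E\langle e,F_l\rangle^2\le2A_l^2\sum_k\frac{c_k^2}{q_k}\le2A_l^2Z\Gamma=:V_l.$$

Convexity of relative entropy gives

$$\mathrm{KL}(\mu_{\theta,l}\|\pi_l)\le\sum_kq_k\Big(\frac12+\frac1{2\rho_k^2}\Big)\le\sum_k\frac{q_k}{\rho_k^2}\le\frac\Gamma Z.$$

It follows that $C(\widetilde\theta)\le8\Gamma^2\mathcal E$.

**Step 3.** We return to $\psi$. Since $|\psi-\psi_K|\le1/n$, the $l$-th blocks of $\theta$ and $\widetilde\theta$ differ by at most $A_l/n$. Lemma 4.1 gives $|\ell_\theta-\ell_{\widetilde\theta}|\le\sqrt{\mathcal E}/(2n)$.

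Fix $\lambda\in(0,1]$. By Theorem 4.4 and Markov's inequality, with probability at least $1-\delta$,

$$(1-e^{-\lambda})R(\theta)\le\lambda\widehat R(\theta)+\mathcal C/n\qquad\text{for all }\theta.$$

The choice $\lambda=1$ proves the second inequality in (3). Since $1-e^{-\lambda}\ge\lambda-\lambda^2/2$, we also get $R\le\widehat R+\lambda/2+\mathcal C/(n\lambda)$. The choice $\lambda=\sqrt{2\mathcal C/n}$ proves the first inequality, which is trivial if this value exceeds $1$. ∎

**Proof of Corollary 4.6.** Take $\phi_l(x,z)=(\Pi_rz,1)/\sqrt{1+r^2}$. By homogeneity of ReLU, the clipped block $f_{\theta,l}\circ\Pi_r$ satisfies (A3) with budget $\sqrt{1+r^2}\,A_l$. Apply Theorem 4.5 to the clipped networks and the loss

$$\ell^r=\max\big\{\ell,\ \mathbf 1\{\max_l|z_l|>r\}\big\}.$$

When driven by the same noise, the clipped and unclipped networks agree up to and including the first state outside the ball. They therefore have the same loss $\ell^r$. Its population risk is at least $R$, and its empirical risk is at most $\widehat R+\widehat p_r$. ∎

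**Proof of Corollary 4.7.** Let $f_t$ denote the drift, and let $\Lambda$ be the Lipschitz constant of $\phi$. For a given $L$, define

$$f_l=\int_{(l-1)/L}^{l/L}f_t\,dt,\qquad A_l=\int_{(l-1)/L}^{l/L}A(t)\,dt.$$

Rounding the $v_j(t)$ to finer and finer finite nets shows that $f_l$ satisfies (A3). Consider the network

$$z_0=x,\qquad z_l=z_{l-1}+f_l(z_{l-1})+\sigma\big(B_{l/L}-B_{(l-1)/L}\big).$$

By the Cauchy–Schwarz inequality, its signal-to-noise ratio is at most $\mathcal E$.

Let $\Delta_l=|z_l-Z_{l/L}|$ and $o_L=\sup_{|t-t'|\le1/L}|Z_t-Z_{t'}|$. Then $\Delta_l\le\Delta_{l-1}+\Lambda A_l(\Delta_{l-1}+o_L)$. Hence $\Delta_L\le e^{\Lambda\int A}\,o_L$, which tends to zero almost surely. By Girsanov's theorem, $Z_1$ has a density. So for every SDE in the class and every sample, both risks of the discrete network converge to those of the SDE.

For each $L$, the event in Theorem 4.5 has probability at least $1-\delta$. With probability at least $1-\delta$, infinitely many of these events occur. Passing to the limit along them proves the claim. ∎

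**Proof of Theorem 4.8.** Put $\mathcal J=\sum_lJ_l^2/\sigma_l^2$, which we may assume finite. By Lemma 4.1, it suffices to consider convex combinations with rational coefficients.

**Step 1.** We symmetrize. With an independent copy $(\zeta_i')$ of the sample, the quantity to be bounded is at most

$$\mathbb E\sup_\theta X_\theta,\qquad X_\theta=\frac1n\sum_i\big(\ell_\theta(\zeta_i')-\ell_\theta(\zeta_i)\big).$$

Condition on the unordered pairs $\{\zeta_i,\zeta_i'\}$. The $\zeta_i$ are then independent, and each is uniform on its pair. If $R_0$ denotes the population risk for these conditional laws, then $X_\theta=2(R_0(\theta)-\widehat R(\theta))$.

Let $\nu_l$ be the law of $s_{l-1}$ when the input is uniform on the $2n$ examples and all blocks in (1) are zero.

**Step 2.** We build truncated chains. Fix $l$, and put $r_k=2^{-k}A_l$ and $H_k=\ln(2N(\mathcal F_l,L^p(\nu_l),r_k))$. Then $\sum_{k\ge1}r_k\sqrt{H_k}\le2J_l$.

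For $f\in\mathcal F_l$ and $k\ge1$, let $f^{(k)}$ be a nearest point of a minimal $r_k$-net, and let $f^{(0)}=0$. The increment $\Delta_kf=f^{(k)}-f^{(k-1)}$ has $L^p(\nu_l)$ norm at most $3r_k$. As $f$ varies, it ranges over at most $e^{2H_k}$ functions. Define

$$\widetilde\Delta_kf=\Delta_kf\cdot\mathbf 1\{|\Delta_kf|\le9r_k\},\qquad\widetilde f=\sum_{k\ge1}\widetilde\Delta_kf.$$

Since $p\ge4$,

$$\int|\Delta_kf-\widetilde\Delta_kf|^4\,d\nu_l\le(9r_k)^{4-p}(3r_k)^p=(9r_k)^4\,3^{-p}.$$

Summing the $L^4$ norms over $k$ gives

$$\|f-\widetilde f\|_{L^4(\nu_l)}\le9A_l\,3^{-p/4}.\tag{9}$$

Let $\widetilde\theta$ be obtained from $\theta$ by replacing each $f$ with $\widetilde f$ in every convex combination. Then (9) also holds for the blocks of $\theta$ and $\widetilde\theta$.

**Step 3.** We bound the effect of the truncation. The density of $\mathsf K_x(\theta)$ with respect to the law with zero blocks is a product of $L$ Gaussian likelihood ratios. Given the past, the $l$-th ratio has second moment $\exp(|f_{\theta,l}(s_{l-1})|^2/\sigma_l^2)$. So the density has second moment at most $e^{\mathcal E}$.

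By Lemma 4.1, the Cauchy–Schwarz inequality and (9), the average of $\mathrm{KL}(\mathsf K_x(\theta)\|\mathsf K_x(\widetilde\theta))$ over the $2n$ inputs is at most

$$\frac{81}{2}\,e^{\mathcal E/2}\,3^{-p/2}\,\mathcal E\le\frac{9\,\mathcal E}{2n}.$$

Lemma 4.1 and Jensen's inequality now give $|X_\theta-X_{\widetilde\theta}|\le3\sqrt{\mathcal E/n}$. This is at most $4\sqrt{\mathcal J/n}$, because $J_l^2\ge A_l^2\ln2$.

**Step 4.** We sketch $\widetilde\theta$. In layer $l$, put $Z=\sum_{k\ge1}r_k/\sqrt{H_k}$ and $q_k=r_k/(Z\sqrt{H_k})$. Draw $k$ with probability $q_k$, and independently draw $f$ according to the convex coefficients. The mark is $(k,\widetilde\Delta_kf)$, and the decoder is $\widetilde\Delta_kf(s)/q_k$. Under the reference measure, $k$ has the same law and the increment is uniform on its possible values.

This decoder is unbiased, and we may take

$$V_l=\sum_k\frac{81r_k^2}{q_k}\le162\,ZJ_l,\qquad\text{while}\qquad\mathrm{KL}(\mu_{\theta,l}\|\pi_l)\le2\sum_kq_kH_k\le\frac{4J_l}{Z}.$$

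Thus $C(\widetilde\theta)\le2592\,\mathcal J$. Theorem 4.4, Jensen's inequality and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ give, conditionally on the pairs,

$$\mathbb E\sup_\theta X_{\widetilde\theta}\le2\inf_{\lambda>0}\Big(\frac\lambda2+\frac{2592\,\mathcal J}{n\lambda}\Big)=144\sqrt{\mathcal J/n}.$$

Adding the error from Step 3 completes the proof. ∎

### 5.2 Proof of the results in Section 4.3

**Proof of Theorem 4.9.** As in the proof of Corollary 4.6, the networks (4) satisfy (A1)–(A3) with $\mathcal E=2A^2/\sigma^2$. The expected excess risk of an approximate empirical risk minimizer is at most $\mathbb E\sup_\theta(R-\widehat R)$ plus an arbitrarily small tolerance. Integrating the first bound in (3) over $\delta$ gives the upper bound in (i).

For the lower bounds, we construct networks that realize every labeling of a large set of inputs. We analyze them without the projection, and then check that the projection has no effect.

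**Step 1.** We reduce the claim to realizing labelings. Suppose there are inputs $x_1,\dots,x_m$ with the following property: for every $\mathsf y\in\{\pm1\}^m$, some network predicts $\mathsf y_i$ at each $x_i$ with probability at least $0.9$. We claim that

$$\mathfrak M_n\ge\tfrac1{20}\min\{1,\sqrt{m/n}\}.\tag{10}$$

Let $\tau=\frac18\min\{1,\sqrt{m/n}\}$ and draw $\mathsf y$ uniformly. Let $x$ be uniform on the $m$ inputs, and let the label of $x_i$ equal $\mathsf y_i$ with probability $\frac12+\tau$. A classifier with mean prediction $h_i\in[-1,1]$ at $x_i$ has error

$$\frac12-\frac\tau m\sum_i\mathsf y_ih_i.$$

Some network therefore has error at most $\frac12-0.8\tau$.

Flipping $\mathsf y_i$ changes the law of the sample by at most $16\tau^2n/m$ in relative entropy. By Pinsker's inequality, the change in total variation is less than $0.4$. Every learner thus has $\mathbb E[\mathsf y_ih_i]\le0.4$, and its average excess risk is at least $0.4\tau$. This proves (10).

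**Step 2.** We construct the network. Let $q=\lceil L/A\rceil\le2L/A$. A *phase* with block $f$, where $\|f\|_{\rm P}\le1$, consists of $q$ consecutive layers with block $f/q$. These layers respect the budget $A/L$. There is room for at least $\lfloor A/2\rfloor$ phases, and each adds noise of variance at most $2\sigma^2/A$ per coordinate. Unused layers come last and have zero blocks.

Write the state as $(u,u',a,o)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\times\mathbb R$. The vectors $u,u'$ hold an address, $a$ is a scratch coordinate, and $o$ is the output. Let $e_a,e_o$ be the unit vectors of the last two coordinates.

For integers $0\le h\le k$ and $T\le2^k$ chosen below, put

$$\eta=\frac1{4\sqrt k},\qquad\gamma=\frac{2^{-h/2}}{21k^2}.$$

Fix $\mathcal B\subseteq\{\pm1\}^k$ with $|\mathcal B|=T$. The $m=2^hT$ inputs are

$$(\eta\alpha,\eta\alpha',0,0),\qquad\alpha\in\{\pm1\}^h\times\{1\}^{k-h},\quad\alpha'\in\mathcal B.$$

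Given a labeling $\mathsf y(\alpha,\alpha')$, the network performs one *round* for each $b\in\mathcal B$. A round has four stages.

*Write (one phase).* Take the Fourier expansion $\mathsf y(\alpha,b)=\sum_{I\subseteq\{1,\dots,h\}}c_I\prod_{i\in I}\alpha_i$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_I|c_I|\le2^{h/2}$. Let $\chi_I:\mathbb R\to[-1,1]$ equal $(-1)^j$ within distance $1/2$ of $|I|-2j$, for $j=0,\dots,|I|$. Let it be linear between these intervals and constant beyond them. Use the block

$$\gamma\sum_Ic_I\,\chi_I\Big(\frac1\eta\sum_{i\in I}u_i\Big)\,e_a.$$

Each $\chi_I$ is a constant $\pm1$ plus at most $2k$ ReLUs with coefficients $\pm2$ and knots in $[-k,k]$. The weights and bias of each resulting ReLU have joint norm at most $5k$. The path norm of the block is therefore at most $\gamma\,2^{h/2}(1+20k^2)\le1$.

*Amplify ($j_1$ phases).* Use the block $\frac a2e_a=\frac12(a_+-(-a)_+)e_a$. A phase multiplies $a$ by $\varrho=(1+\frac1{2q})^q\in[\frac32,\sqrt e\,]$. Let $j_1$ be the largest integer with $\varrho^{j_1}\gamma\le1/8$. Then $\varrho^{j_1}\gamma\ge1/14$.

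*Copy (one phase).* With $t=\langle b,u'\rangle/\eta-k+1$, use the block

$$\frac{(a+t)_+-t_+}{10k}\,e_o.$$

Both ReLUs again have norm at most $5k$, so the path norm is at most $1$.

*Erase ($j_2$ phases).* Use the block $-\frac a2e_a$, with $j_2=\lceil2\ln(2/\gamma)\rceil$. This stage multiplies $a$ by a factor of at most $\gamma/2$.

Since $1/\gamma\le21k^22^{k/2}$, a round has at most $C_1k$ phases, for an absolute constant $C_1\ge1$. Take $T=\lfloor A/(4C_1k)\rfloor$. If $C\ge4C_1$, then all rounds fit, and $A/(8C_1k)\le T\le A\le2^k$.

**Step 3.** We control the noise. Consider the following two events.

- (a) In each coordinate other than $a$, all partial sums of the noise are at most $1/(460k^{3/2})$ in absolute value.
- (b) In every round, all partial sums of the noise in coordinate $a$, counted from the start of the round, are at most $\gamma/16$ in absolute value.

By Kolmogorov's maximal inequality, (a) fails with probability at most $3\cdot460^2k^4\sigma^2$. This is at most $1/20$ if $c$ is small.

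By the maximal inequality for Gaussian sums, (b) fails with probability at most

$$2T\exp\Big(-\frac{\gamma^2A}{1024\,C_1k\sigma^2}\Big).$$

Since $T\le2^k$, this is at most $1/20$ whenever $\gamma^2\ge C_2k^2\sigma^2/A$, for an absolute constant $C_2\ge1$. To ensure this, let $h$ be the largest integer with

$$2^h\le\frac{A}{441\,C_2\,k^6\sigma^2}.$$

We have $2^{(k-1)/2}\le A/\sigma^2\le2^k$. Moreover, $k\ge2\log_2(1/c)$ is large if $c$ is small. Hence $0\le h\le k$, and

$$m=2^hT\ge c'\,\frac{A^2}{k^7\sigma^2}\tag{11}$$

for an absolute constant $c'>0$.

**Step 4.** We follow the input with address $(\alpha,\alpha')$ on the events (a) and (b). No block changes $u$ or $u'$. By (a), the sums $\eta^{-1}\sum_{i\in I}u_i$ and $\langle b,u'\rangle/\eta$ stay within $1/4$ of their initial values. So each layer in the write stage of round $b$ adds exactly $\gamma\,\mathsf y(\alpha,b)/q$ to $a$, apart from noise. Also, $t\ge3/4$ if $b=\alpha'$, and $t\le-3/4$ otherwise.

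By (b), every sum of consecutive noise terms in coordinate $a$ within a round is at most $\gamma/8$ in absolute value. By summation by parts, the same bound holds if the terms carry monotone weights in $[0,1]$.

Suppose $|a|\le\gamma/4$ at the start of round $b$, as is true in the first round. Let $M_l\ge1$ be the product of the amplification factors applied in this round up to layer $l$. During the first three stages, $a_l/M_l$ is the sum of three terms:

- the starting value of $a$;
- the signal written so far;
- the noise terms, with the nonincreasing weights $1/M_i$.

Consequently $|a_l|\le\frac{11}8\gamma M_l\le\frac{11}{64}$ during these stages. Throughout the copy stage,

$$\mathsf y(\alpha,b)\,a_l\ge\tfrac58\,\gamma\varrho^{j_1}\ge\tfrac1{23}.$$

In the erase stage, the noise terms carry nondecreasing weights in $[0,1]$. So $|a|\le1/4$ throughout this stage, and $|a|\le\gamma/8+\gamma/8$ at its end. By induction, these bounds hold in every round.

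Since $|a|\le1/4$, the copy block equals $a\,e_o/(10k)$ when $b=\alpha'$, and it vanishes otherwise. The total contribution of the blocks to $o$ therefore has sign $\mathsf y(\alpha,\alpha')$ and size between $1/(230k)$ and $1/(40k)$. By (a), the noise contributes at most $1/(460k)$, so the prediction is correct.

During all rounds we have $|(u,u')|\le1/2$, $|a|\le1/4$ and $|o|\le1/20$. The state is thus inside the unit ball whenever a block is nonzero, and the projection has no effect. Events (a) and (b) hold together with probability at least $0.9$. Combining (10) and (11) proves the lower bound in (i).

**Step 5.** We treat $\sigma=0$. Take $h=k=\lfloor A/(4C_1)\rfloor$, keep only the coordinates $(u,a)$, and use $a$ as the output. Run one write stage and one amplify stage. The state stays in the unit ball, and the input $(\eta\alpha,0)$ ends with $a=\varrho^{j_1}\gamma\,\mathsf y(\alpha)$.

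Since $\varrho^{j_1}\gamma\ge1/14$, the prediction equals $\mathsf y(\alpha)$ with probability one. Thus (10) holds with $m=2^k$ in dimension $k+1\le A$, which proves (ii). ∎

## 6 Conclusion

When Gaussian noise follows each block, the capacity of a deep network is controlled by a sum of squared signal-to-noise ratios rather than by a product of norms or a count of weights. For ReLU residual networks in the Euler–Maruyama scaling, this determines the sample complexity up to logarithmic factors, and it separates noisy networks exponentially from deterministic ones.

Our results concern predictors that keep their noise at test time, and their majority votes. They do not bound the risk after the noise is switched off. We have not determined the exact logarithmic factors in Theorem 4.9. We also do not know whether the exponent $p$ in Theorem 4.8 can be replaced by $2$.

## Appendix A. Proofs of the preliminary lemmas

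**Proof of Lemma 4.1.** Given the past, the two laws of $z_l$ are Gaussian with covariance $\sigma_l^2I$. Their means differ by $f_{\theta,l}(s_{l-1})-f_{\theta',l}(s_{l-1})$. The chain rule for relative entropy gives the identity. The second claim is Pinsker's inequality, since $\ell\in[0,1]$. ∎

**Proof of Lemma 4.2.** (i) Put $\Delta=\mathbb E_Pa_\theta-\mathbb E_Qa_\theta$, so that $|\Delta|\le2b$. After a translation, we may assume

$$\mathbb E_Qa_\theta=0,\qquad\mathbb E_Q|a_\theta|^2\le b^2,\qquad|a_\theta|\le2b.$$

Let $p$ and $q$ be the densities of $P\mathsf G$ and $Q\mathsf G$ with respect to $\nu=\mathcal N(0,I)$. Jensen's inequality gives $q(y)=\mathbb E_Qe^{\langle a_\theta,y\rangle-|a_\theta|^2/2}\ge e^{-b^2/2}$. Since relative entropy is at most the $\chi^2$ divergence,

$$\mathrm{KL}(P\mathsf G\|Q\mathsf G)\le e^{b^2/2}\int(p-q)^2\,d\nu=e^{b^2/2}\sum_{\theta,\theta'}(P-Q)(\theta)\,(P-Q)(\theta')\,e^{\langle a_\theta,a_{\theta'}\rangle}.$$

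We have $|\langle a_\theta,a_{\theta'}\rangle|\le4b^2\le1$, and $|e^t-1-t|\le t^2$ for $|t|\le1$. The double sum is therefore at most $|\Delta|^2+64b^4$. Finally, $e^{b^2/2}\le1+b^2$ and

$$(1+b^2)(|\Delta|^2+64b^4)\le|\Delta|^2+84b^4.$$

(ii) Let $p,p'$ be the densities of $\mu,\mu'$ with respect to a common dominating measure. For a unit vector $e$, the Cauchy–Schwarz inequality gives

$$\Big(\int\langle e,F\rangle(p-p')\Big)^2\le\int\langle e,F\rangle^2\big(\sqrt p+\sqrt{p'}\big)^2\cdot\int\big(\sqrt p-\sqrt{p'}\big)^2.$$

The first factor is at most $4V$, and the second is at most $\mathrm{KL}(\mu\|\mu')$. Taking the supremum over $e$ proves the claim. ∎

## References

[1] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

[2] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8, 2007.

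[3] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 1993.

[4] P. L. Bartlett, D. J. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[5] Y. Bu, S. Zou, V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory* 1, 2020.

[6] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes 56, 2007.

[7] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

[8] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 1967.

[9] W. E, C. Ma, Q. Wang. Rademacher complexity and the generalization error of residual networks. *Communications in Mathematical Sciences* 18, 2020.

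[10] A. Fathollah Pour, H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022. arXiv:2206.07199.

[11] A. Fathollah Pour, H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. *NeurIPS*, 2023.

[12] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[13] K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. *CVPR*, 2016.

[14] J. Huang, M. Sun, C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

[15] D. P. Kingma, T. Salimans, M. Welling. Variational dropout and the local reparameterization trick. *NeurIPS*, 2015.

[16] J. Körner, K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 1977.

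[17] S. H. Lim, N. B. Erichson, L. Hodgkinson, M. W. Mahoney. Noisy recurrent neural networks. *NeurIPS*, 2021.

[18] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023. arXiv:2305.06648.

[19] A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.

[20] D. A. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

[21] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[22] A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory* 62, 2016.

[23] B. Tzen, M. Raginsky. Neural stochastic differential equations: Deep latent Gaussian models in the diffusion limit. arXiv:1905.09883, 2019.

[24] B. Wang, B. Yuan, Z. Shi, S. J. Osher. ResNets ensemble via the Feynman–Kac formalism to improve natural and robust accuracies. *NeurIPS*, 2019.

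[25] C. Wei, T. Ma. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. *ICLR*, 2020.

[26] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
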